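\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Anchor Gap Bound for\\ Kernel-Structured Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel-structured determinantal point processes (KS-DPPs) are trained with a surrogate likelihood built on a Nystr\"om approximation.
Kawashima and Hino proved an explicit $O(1/r)$ bound on the expected bias of this surrogate when $r$ columns are sampled without replacement.
Their proof, however, passes through sampling with replacement, the variance of a matrix estimator, and a coupling.
We prove the same inequality directly by (a) bounding from below how much one draw reduces the Nystr\"om residual and (b) summing over the draws.
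A separate refinement replaces the factor $1/r$ by the optimal one, $r^r/(r+1)^{r+1}$.
\end{abstract}

\section{Introduction}
Many tasks in machine learning call for a set of items that are good individually and different from each other.
Determinantal point processes (DPPs) are a standard model for such sets \citep{kulesza2012}.
Fitting them to a large catalogue is expensive, because the likelihood contains a determinant whose order is the number of items.

\citet{kawashima2026} proposed KS-DPPs together with a learning algorithm that avoids this cost.
It replaces the log-normalizer by its tangent at a Nystr\"om approximation of the current kernel.
The resulting surrogate falls short of the objective at the current iterate by an amount called the anchor gap.
Their main theorem (Theorem 3.2 of that paper) bounds the expected gap.
Since the columns are sampled without replacement, they first prove the bound for independent samples and then transfer it by a coupling.

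We instead follow the actual draws one at a time.
On average, a draw lowers the trace of the residual by at least its squared Frobenius norm divided by the initial trace.
The total decrease cannot exceed the initial trace, and the bound follows.
The dependence between draws causes no difficulty, since removing an index only makes the remaining ones more likely.

This paper makes two contributions:
\begin{itemize}
\item \textbf{Direct Proof:} We prove the theorem of Kawashima and Hino with the same sampling scheme and constant, using one Gram--Schmidt step, a telescoping sum, and Taylor's theorem. Appendices \ref{app:lemma} and \ref{app:main} contain the entire proof.
\item \textbf{Optimal Constant:} From the same one-step inequality, we improve the bound by a factor greater than $e$ and show that the new constant is best possible. The direct proof does not depend on this part.
\end{itemize}

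\subsection*{Related Work}
The only earlier proof of the anchor gap bound known to us is that of \citet{kawashima2026}.
Like the Nystr\"om analysis of \citet{drineas2005}, it reduces the approximation error to the error of a sampled matrix product.
It then uses the representation of weighted sampling without replacement in \citet{benhamou2018}.

The idea behind our proof comes from other settings.
\citet[Section 4 and Lemma 5.2]{barak2011} observed that conditioning on a random coordinate lowers the average variance by at least the average squared covariance, when all variances are at most one.
This is the variance form of the pinning lemma; see \citet{montanari2008} and \citet{raghavendra2012} for entropy forms.
A Nystr\"om residual is the conditional covariance of a Gaussian vector, and our argument is a weighted version of theirs.
In numerical linear algebra, \citet{chen2025} showed that a step of randomly pivoted Cholesky sends a residual $A$ to $A-A^2/\tr A$ in expectation.
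Lemma \ref{lem:step} is the corresponding inequality for fixed weights.
One-step Frobenius estimates appear in \citet{steinerberger2024}.
The two moment inequalities in Appendix \ref{app:sharp} are analogues of a convex trace inequality for randomly pivoted Cholesky; see \citet[Lemma 3.3]{fang2026}, who credit the matrix case to \citet{epperly2026}.

What we add is the application of this idea to the anchor gap, where it removes both the estimator and the coupling, and the determination of the best constant.
None of the results above is assumed in our proofs.

\section{Anchor Gap of KS-DPP}\label{sec:setting}
\subsection{Kernel-Structured DPPs}
A DPP on $\{1,\ldots,N\}$ with kernel $L\succeq0$ gives a subset $\mathcal{A}$ the probability $\det L[\mathcal{A}]/\det(I+L)$, where $L[\mathcal{A}]$ is a principal submatrix.
The kernel of a KS-DPP is
\[
L=\varepsilon I+M,\qquad M=Q\Sigma Q,\qquad Q=\operatorname{diag}(q_1,\ldots,q_N),
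\]
where $\varepsilon>0$, the qualities $q_i$ are positive, and $\Sigma\succeq0$ has constant diagonal $k_0>0$.
We allow $\Sigma$ to be singular.
Throughout, we condition on the current parameters of the learning algorithm, so these matrices are fixed.
Put
\[
\tau:=\tr M=k_0\|Q\|_F^2,\qquad p_j:=\frac{q_j^2}{\|Q\|_F^2}=\frac{M_{jj}}{\tau}.
\]

\subsection{Quality-Weighted Nystr\"om Approximation}
Fix a rank $1\le r\le N$.
Indices $j_1,\ldots,j_r$ are drawn without replacement with weights $p_j$.
That is, with $J_s:=\{j_1,\ldots,j_s\}$,
\begin{equation}\label{eq:sampling}
\Pr(j_{s+1}=j\mid j_1,\ldots,j_s)=\frac{p_j}{1-\sum_{i\in J_s}p_i}\ \ge\ p_j
\qquad(j\notin J_s).
\end{equation}
The residual after $s$ draws is
\[
\Delta_0:=M,\qquad \Delta_s:=M-M_{J_s,:}^\top\,M[J_s]^+\,M_{J_s,:},
\]
where $M_{J_s,:}$ consists of the rows in $J_s$ and ${}^+$ is the pseudo-inverse.
The approximate kernel is $\widehat L:=L-\Delta_r$.

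Let $f(L):=-\log\det(I+L)$.
The anchor gap is the height of $f(L)$ above the tangent to $f$ at $\widehat L$:
\begin{equation}\label{eq:gap}
\gamma:=f(L)-f(\widehat L)+\tr\{(I+\widehat L)^{-1}(L-\widehat L)\}.
\end{equation}

\section{Gap Analysis}
\subsection{Expected Gap Bound}
Write $\E_s$ for expectation given the first $s$ draws.

\begin{lemma}\label{lem:step}
For $0\le s<r$, we have $0\preceq\Delta_{s+1}\preceq\Delta_s$ and
\begin{equation}\label{eq:step}
\E_s[\Delta_s-\Delta_{s+1}]\succeq\Delta_s^2/\tau .
\end{equation}
\end{lemma}

\begin{theorem}[Kawashima and Hino]\label{thm:main}
In the setting of Section \ref{sec:setting},
\begin{equation}\label{eq:main}
\E[\gamma]\le\frac{k_0^2\|Q\|_F^4}{2(1+\varepsilon)^2\,r}.
\end{equation}
\end{theorem}

Appendices \ref{app:lemma} and \ref{app:main} prove these statements.
The lemma rests on a cancellation.
Drawing $j$ subtracts from $\Delta_s$ the outer product of its $j$-th column divided by $(\Delta_s)_{jj}$, and this happens with probability at least $(\Delta_s)_{jj}/\tau$.
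The theorem follows because the left side of \eqref{eq:step} telescopes.

\subsection{Comparison with Original Proof}
Both proofs bound $\gamma$ by a multiple of $\|\Delta_r\|_F^2$.
Both also use the Gram representation of the residual and the monotonicity of the Frobenius norm on positive semidefinite matrices.
They differ in the main step, $\E\|\Delta_r\|_F^2\le\tau^2/r$.
For this step, \citet[Lemma B.1 and Theorem B.2]{kawashima2026}
\begin{enumerate}
\item build an importance-weighted estimator of the dual matrix $VV^\top$ from independent samples, where $M=V^\top V$;
\item compute the variance of that estimator;
\item rewrite the residual norm in the dual space and bound it by the estimation error;
\item couple the two sampling schemes through an infinite sequence and compare their residuals.
\end{enumerate}
The cancellation above and one sum replace all four steps.

Our proof uses the sampling rule only through the lower bound $(\Delta_s)_{jj}/\tau$ on the probability of drawing $j$.
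It therefore also applies to sampling with replacement and to randomly pivoted Cholesky, which draws $j$ with probability $(\Delta_s)_{jj}/\tr\Delta_s$ until the residual vanishes.

\subsection{Optimal Constant}
Tracking $\tr\Delta_s$ and $\tr\Delta_s^2$ together gives the exact worst case.

\begin{theorem}\label{thm:sharp}
The factor $1/r$ in \eqref{eq:main} can be replaced by
\[
c_r:=\frac{r^r}{(r+1)^{r+1}}<\frac{1}{er}.
\]
For each $r$ and $\varepsilon$, no smaller factor is valid for all $N$, $Q$, and $\Sigma$.
\end{theorem}

The proof is in Appendix \ref{app:sharp}.
The bound is approached by kernels with $r+1$ equally weighted clusters of duplicate items.

\section{Conclusion}
We derived the anchor gap bound for KS-DPPs by summing a one-step inequality for the Nystr\"om residual.
The same inequality yields the optimal constant.

These bounds depend on $M$ only through its trace.
\citet{kawashima2026} observed faster decay on synthetic Gaussian kernels, and Theorem \ref{thm:sharp} shows that an explanation must use more information, such as the spectrum.
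We leave this to future work.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:step}}\label{app:lemma}
\begin{proof}
Write $M=V^\top V$, where $V$ has columns $v_1,\ldots,v_N$, and let $\Pi_s$ be the orthogonal projection onto $\{v_j:j\in J_s\}^\perp$.
With $A=V_{:,J_s}$, we have $\Pi_s=I-A(A^\top A)^+A^\top$, so $\Delta_s=V^\top\Pi_sV$.
In particular, $0\preceq\Delta_{s+1}\preceq\Delta_s$.

Fix the first $s$ draws and put $w_j:=\Pi_sv_j$, so that the $j$-th column of $\Delta_s$ is $d_j:=V^\top w_j$.
If $w_j\ne0$, then $j\notin J_s$, and by \eqref{eq:sampling} it is drawn next with probability at least $p_j=\|v_j\|^2/\tau\ge\|w_j\|^2/\tau$.
In that event, a Gram--Schmidt step gives $\Pi_s-\Pi_{s+1}=w_jw_j^\top/\|w_j\|^2$.
Since $d_j=0$ whenever $w_j=0$,
\[
\E_s[\Delta_s-\Delta_{s+1}]
\succeq\sum_{j:\,w_j\ne0}\frac{\|w_j\|^2}{\tau}\cdot\frac{d_jd_j^\top}{\|w_j\|^2}
=\frac{\Delta_s^2}{\tau}.\qedhere
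\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
For $s\le r$, we have $\tr\Delta_s^2-\tr\Delta_r^2=\tr\{(\Delta_s-\Delta_r)(\Delta_s+\Delta_r)\}\ge0$, as both factors are positive semidefinite.
Taking traces in \eqref{eq:step} and summing therefore gives
\begin{equation}\label{eq:sum}
r\,\E\|\Delta_r\|_F^2\le\sum_{s=0}^{r-1}\E\tr\Delta_s^2\le\tau\,\E[\tr\Delta_0-\tr\Delta_r]\le\tau^2 .
\end{equation}
By \eqref{eq:gap} and Taylor's theorem for $u\mapsto f(\widehat L+u\Delta_r)$, there is $u\in(0,1)$ such that, with $W:=(I+\widehat L+u\Delta_r)^{-1}$,
\begin{equation}\label{eq:taylor}
\gamma=\tfrac12\tr(W\Delta_rW\Delta_r)\le\tfrac12\|W\|_{\mathrm{op}}^2\|\Delta_r\|_F^2\le\frac{\|\Delta_r\|_F^2}{2(1+\varepsilon)^2}.
\end{equation}
The last step holds because $0\preceq\Delta_r\preceq M$ implies $W^{-1}\succeq(1+\varepsilon)I$.
Now take expectations and apply \eqref{eq:sum} with $\tau=k_0\|Q\|_F^2$.
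\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}
\begin{proof}
Put $a:=1/(r+1)$, so that $c_r=a(1-a)^r$ and $rc_r=(1-a)^{r+1}<1/e$.

\emph{Upper bound.}
Let $X_s:=\Delta_s/\tau$.
Lemma \ref{lem:step} gives $\E_sX_{s+1}\preceq X_s-X_s^2$ and $\tr X_{s+1}^2\le\tr(X_sX_{s+1})$.
Hence
\begin{equation}\label{eq:moments}
\E_s\tr X_{s+1}^k\le\tr\{(I-X_s)X_s^k\}\qquad(k=1,2).
\end{equation}
For $0\le s\le r$, the polynomial $h_s(x):=sx^2+(r-s)ax$ has nonnegative coefficients.
Expanding with $(r+1)a=1$ shows that
\[
(1-a)h_s(x)-(1-x)h_{s+1}(x)=(s+1)\,x\,(x-a)^2\ge0\qquad(x\ge0,\ s<r).
\]
Using \eqref{eq:moments}, and then this inequality at the eigenvalues of $X_s$, we get
\[
\E_s\tr h_{s+1}(X_{s+1})\le\tr\{(I-X_s)h_{s+1}(X_s)\}\le(1-a)\tr h_s(X_s).
\]
Since $\tr h_0(X_0)=ra$ and $\tr h_r(X_r)=r\|X_r\|_F^2$, iteration yields $\E\|\Delta_r\|_F^2\le c_r\tau^2$.
The improved bound follows from \eqref{eq:taylor}.

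\emph{Optimality.}
Let $\Sigma$ be block diagonal with $r+1$ all-ones blocks of size $n$, and let $q_i^2=(1+\varepsilon)y/n$ with $y>0$.
Sampling is then uniform, each block of $M$ has the single nonzero eigenvalue $(1+\varepsilon)y$, and $\tau=(r+1)(1+\varepsilon)y$.
A block that contains a drawn index has zero residual.
Every other block remains whole in $\Delta_r$ and contributes $y-\log(1+y)$ to $\gamma$.
Thus
\[
\frac{2(1+\varepsilon)^2}{\tau^2}\,\E[\gamma]
=\frac{1}{r+1}\cdot\frac{\binom{rn}{r}}{\binom{(r+1)n}{r}}\cdot\frac{2\{y-\log(1+y)\}}{y^2},
\]
which tends to $a(1-a)^r=c_r$ as $n\to\infty$ and $y\to0$.

For nonsingular examples, use $(1-\delta)\Sigma+\delta I$ and first let $\delta\to0$.
The residual of a block containing a drawn index is dominated by the residual left by that index alone, which tends to zero.
The limit is therefore the same.
\end{proof}

\end{document}
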